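\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\nx}{\operatorname{next}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}

\title{A Complete Graphical Criterion for Identifying Joint Expectations over Potential Outcomes under Comonotonic Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comonotonicity identifies the joint expectation of two potential outcomes once their marginal laws are known. We determine what it identifies from observational data with hidden confounders. We allow any acyclic causal diagram, any set of variables whose mechanisms are comonotonic (nondecreasing in a scalar noise), and any finite family of nested potential outcomes under interventions at values of positive probability. Under a positivity assumption, four graphical conditions, checkable in polynomial time, are necessary and sufficient for the joint law to be identified in every model with that diagram. Sufficiency holds for discrete, continuous, and mixed variables. Necessity holds when no bound is placed on the number of values of the discrete variables. The criterion separates the variable types. One continuous comonotonic variable can identify a causal effect that the do-calculus cannot, whereas comonotonic variables that may have ties never do so on their own.
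\end{abstract}

\section{Introduction}

How much a treatment effect varies between individuals depends on the joint law of the potential outcomes (POs) $(Y_1,Y_0)$. \citet{KT26} study this law through the joint expectations $\E[g(Y_1,Y_0)]$. They show that comonotonicity identifies these from the two marginals, whether the outcome is discrete, continuous, or mixed. Their marginals come from an experiment or from adjustment for observed covariates. Observational studies, however, usually involve hidden confounders and mediators. For which causal diagrams does comonotonicity still identify joint expectations?

Without assumptions on the mechanisms, questions of this kind have complete answers, both for causal effects \citep{TP02,SP06,HV06} and for counterfactuals \citep{SP07,CLB21}. These results exclude the joint law of $(Y_1,Y_0)$ whenever the treatment can affect $Y$. Under monotonicity or rank preservation, earlier work gives sufficient conditions \citep{TP00,NAS23,MPB25}.

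This paper gives a necessary and sufficient condition. The analyst specifies a diagram, the variables whose mechanisms are comonotonic, and which of those are continuous. The criterion then decides whether the joint law of a given family of POs is identified. Table~\ref{tab} places it among earlier results.

One might expect the answer to be that the do-calculus must identify the marginals, after which comonotonicity couples them. This is wrong in both directions. Comonotonicity can identify marginals that the do-calculus cannot. And the joint law can be unidentified in a randomized experiment in which every mechanism is comonotonic.

\begin{table}[t]
\centering\small
\caption{Identification results and their scope.}\label{tab}
\begin{tabular}{p{3.1cm}|p{2cm}p{3.1cm}p{2.7cm}}
\hline
Research & Diagram & Assumption & Result\\\hline\hline
\citet{SP06} & Any & None & Complete for causal effects\\
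\citet{CLB21} & Any & None & Complete for nested POs\\
\citet{DFS11} & Any & Linear Gaussian & Complete for the full parameter\\\hline
\citet{NAS23} & Three families & Bijective mechanism & Sufficient\\
\citet{KT26} & No hidden confounding & Comonotonic $(Y_1,Y_0)$ & Sufficient\\\hline
This paper & Any & Any set of comonotonic mechanisms & Complete for nested POs\\\hline
\end{tabular}
\end{table}

Our contributions, all under the positivity assumption of Section~\ref{sec-not}, are the following.
\begin{itemize}
\item We add one rule to the identification calculus of \citet{TP02}, and derive four conditions that identify joint expectations for variables of any type (Theorem~\ref{thm-sound}).
\item We prove that each condition is necessary, when the number of values of the discrete variables is not bounded in advance (Theorem~\ref{thm-complete}).
\item We reduce the criterion for $\E[g(Y_1,Y_0)]$ to a simple form in the continuous case and in the case with ties (Corollaries~\ref{cor-cont} and~\ref{cor-ties}).
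\end{itemize}

\section{Notation and Background}\label{sec-not}

\noindent{\bf Causal diagrams.}
Let $G$ be an acyclic directed mixed graph on a finite vertex set $\cV$, with a fixed topological order $<$. We write $\pa(F)$ for the set of all parents of vertices in $F$. A \emph{path in $F$} is a directed path with all its vertices in $F$, possibly of length zero. A set is \emph{connected} if the bidirected edges between its vertices connect it. The \emph{districts} of $F$ are its maximal connected subsets.

For a vertex $c$, let $K(c)$ be the largest connected set $K\ni c$ such that every vertex of $K$ has a path in $K$ to $c$. It exists because such sets are closed under unions. It is the vertex set of the maximal C-tree rooted at $c$ \citep{SP06}.

\noindent{\bf Structural causal models.}
A model with diagram $G$ \citep{Pearl09} generates real variables $V=(V_v)_{v\in\cV}$ by
\[
V_v=f_v(V_{\pa(v)},U_v).
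\]
The $f_v$ are measurable and the noises $U_v$ take values in standard Borel spaces. For every $F\subseteq\cV$, the vectors $U_S$ indexed by the districts $S$ of $F$ are independent. This holds whenever the bidirected edges represent independent hidden common causes. In examples we use the same letter for a vertex and its variable.

The analyst chooses two sets $\cR\subseteq\cC\subseteq\cV$.

\begin{assumption}[Comonotonic Mechanisms]\label{as-com}
For $v\in\cC$, the noise $U_v$ is real and $f_v(z,\cdot)$ is nondecreasing for every $z$. For $v\in\cR$, in addition, the law of $V_v$ has no atoms.
\end{assumption}

\noindent Thus the POs of $v\in\cC$ under all settings of its parents are comonotonic. When a binary $X$ is the only parent of $Y$, this is the comonotonicity assumption of \citet[Proposition~3]{KT26}. In larger diagrams it concerns each mechanism separately, and the total-effect pair $(Y_1,Y_0)$ need not be comonotonic.

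We call the vertices in $\cR$ \emph{rigid}, since their mechanisms preserve ranks in the sense of \citet{HSC97}. All other vertices are \emph{flexible}. A flexible vertex is either unrestricted or comonotonic with possible ties.

Let $\lambda_v$ be the law of $V_v$ and let $\lambda=\bigotimes_v\lambda_v$. We also write $\lambda$ for its marginals. For $F\subseteq\cV$, let $P_F$ be the law of $V$ when each variable $v$ outside $F$ is drawn from $\lambda_v$, independently of everything else. Then $P_{\cV}$ is the observational law, and the density of $P_F$ corresponds to the c-factor $Q[F]$ of \citet{TP02}.

\begin{assumption}[Positivity]\label{as-pos}
(i) The law of $f_v(z,U_v)$ is absolutely continuous with respect to $\lambda_v$ for all $v$ and $z$. (ii) The law of $U$ is absolutely continuous with respect to the product of its marginals. (iii) Every $P_F$ has the same null sets as $\lambda$.
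\end{assumption}

\noindent When all variables and noises are finite-valued, this amounts to the usual requirement that the observational law be strictly positive.

\section{Joint Expectations over Nested POs}

We describe a PO by the expression that computes it.

\begin{definition}
A \emph{term} of a vertex $v$ is either a constant, assigned to $v$ by an intervention, or an expression $t=v(t_p:p\in\pa(v))$ in which each \emph{argument} $t_p$ is a term of $p$. Constants are allowed only for flexible vertices. The value $[t]$ of a constant is the constant itself, and otherwise
\[
[t]=f_v\big(([t_p])_{p\in\pa(v)},U_v\big).
\]
A \emph{query} $\cQ$ is a finite list of terms. Its joint expectations are $\E[g(([t])_{t\in\cQ})]$.
\end{definition}

\noindent Two terms are equal only if they are the same expression. The nonconstant terms of $v$ that occur in $\cQ$, at any depth, are the \emph{copies} of $v$. We write $A$ for the set of vertices with at least one copy.

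The PO $Y_x$ is the term obtained by expanding the equations backwards from $Y$ and stopping at $X$ with the constant $x$. In the diagram $X\to M\to Y$, the query $(Y_1,Y_0)$ is $\big(Y(M(1)),Y(M(0))\big)$, and $M$ and $Y$ have two copies each. This query gives the distributions and moments of the individual effects $Y_1-Y_0$ and $Y_1/Y_0$. Adding the factual treatment gives the probabilities of necessity and of sufficiency. Nested terms give natural and path-specific effects.

\begin{definition}\label{def-id}
Consider the models with diagram $G$ that satisfy Assumptions~\ref{as-com} and~\ref{as-pos} and in which each constant in $\cQ$ is an atom of the corresponding $\lambda_v$. The query is \emph{identifiable} if any two such models with the same observational law give the same law to $([t])_{t\in\cQ}$.
\end{definition}

\noindent Equivalently, all joint expectations with bounded measurable $g$ are identified. As in the do-calculus, this is a property of the diagram and the assumptions. It does not depend on a particular distribution.

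\section{Identification of Joint Expectations over POs}

We first isolate what can be learned about a rigid mechanism. Let $c$ be rigid and $K=K(c)$. Under $P_K$, let $\Phi_c(V)$ be the conditional CDF of $V_c$ given the other coordinates in $K\cup\pa(K)$, evaluated at $V_c$. Let $\Phi_c^{-1}$ be the conditional quantile function. Let $K^*$ be the set of vertices with a path in $K$ to a flexible vertex, and put $N(c)=K^*\cup\pa(K^*)$.

\begin{lemma}[Invariant rank]\label{lem-rank}
Under Assumptions~\ref{as-com} and~\ref{as-pos}, $\Phi_c$ is identified. Moreover, each model has a measurable function $\Psi_c$ with the following property. Let $W$ be a random vector indexed by $K\cup\pa(K)$, with law absolutely continuous with respect to $\lambda$, such that $W_u=f_u(W_{\pa(u)},U_u)$ for all $u\in K$. Then, almost surely,
\begin{equation}\label{eq-rank}
\Phi_c(W)=\Psi_c(U_K,W_{N(c)}),\qquad W_c=\Phi_c^{-1}\big(\Phi_c(W)\mid W_{-c}\big).
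\end{equation}
\end{lemma}

\noindent The mechanism $f_c$ itself need not be identified. The lemma says that an identified rank of each individual is unchanged by interventions outside $K$ that leave $N(c)$ alone. This yields a new rule.

\begin{lemma}[Removal rule]\label{lem-rule}
Under Assumptions~\ref{as-com} and~\ref{as-pos}, let $d\in F$. Suppose that every vertex $c\ne d$ reachable from $d$ by a path in $F$ is rigid and satisfies $K(c)\subseteq F\setminus\{d\}$. If $P_F$ is identified, then so is $P_{F\setminus\{d\}}$.
\end{lemma}

\noindent The classical rule for summing out a variable is the case in which $d$ has no child in $F$.

We next formalize when several terms can be observed under one intervention.

\begin{definition}
The \emph{$F$-cone} of a set of terms is the smallest set that contains it and contains the arguments of each of its nonconstant members whose vertex is in $F$. The set is \emph{$F$-consistent} if its $F$-cone has at most one term of each vertex and no constant of a vertex in $F$.
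\end{definition}

The criterion consists of four conditions.
\begin{itemize}
\item[(C1)] Every vertex in $A\setminus\cC$ has only one copy.
\item[(C2)] For every district $S$ of $A$, every set of copies of flexible vertices of $S$, with at most one copy per vertex, is $S$-consistent.
\item[(C3)] For every rigid $c$ and every copy $t$ of $c$, the set formed by $t$ and all copies of the flexible vertices of $K(c)$ is $K(c)$-consistent.
\item[(C4)] No district $S$ of $A$ is properly contained in a connected set $F$ such that every vertex of $F\setminus S$ has a path in $F$ to a flexible vertex of $S$.
\end{itemize}

\begin{theorem}[Sufficiency]\label{thm-sound}
If (C1)--(C4) hold, then $\cQ$ is identifiable under Assumptions~\ref{as-com} and~\ref{as-pos}. The flexible variables may be discrete, continuous, or mixed.
\end{theorem}

\begin{theorem}[Necessity]\label{thm-complete}
If any of (C1)--(C4) fails, then two models as in Definition~\ref{def-id} have the same observational law and different laws of $\cQ$. In both, every flexible variable takes finitely many values, and all confounding comes from independent binary hidden variables on bidirected edges. Any variable outside $A\cup\cC$ whose constants lie in $\{0,1\}$ can be taken to be binary.
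\end{theorem}

\noindent The last sentence covers a binary treatment in the query $(Y_1,Y_0)$. For the other flexible variables, the number of values used depends on $G$ and $\cQ$.

\begin{proposition}\label{prop-time}
Conditions (C1)--(C4) can be checked in time polynomial in $|\cV|$ and the number of distinct terms occurring in $\cQ$.
\end{proposition}

The proof of Theorem~\ref{thm-sound} is constructive. Conditions (C3) and (C4) let the removal rule reach $P_S$ for each district $S$ of $A$. The invariant ranks then link the copies of each rigid vertex. Given these ranks, (C2) lets us write the joint CDF of the other copies as a minimum of identified probabilities; see Eq.~\eqref{eq-min}. This extends the upper Fr\'echet--Hoeffding formula used by \citet{KT26}. All proofs are in Appendix~\ref{app}.

\subsection{The joint expectation of $(Y_1,Y_0)$}

Let $X$ be a flexible treatment and $Y\neq X$ a descendant of $X$. Let $D$ be the set of vertices other than $X$ on directed paths from $X$ to $Y$. Here $A$ consists of the vertices with a directed path to $Y$ that avoids $X$.

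\begin{corollary}[Continuous variables]\label{cor-cont}
Suppose that every vertex of $D$ is rigid. Under Assumptions~\ref{as-com} and~\ref{as-pos}, the following are equivalent:

\noindent(A). The law of $(Y_1,Y_0)$ is identifiable.

\noindent(B). The law of $Y_1$ is identifiable.

\noindent(C). $X\notin K(c)$ for every $c\in D$.
\end{corollary}

\noindent The obstructions to the do-calculus are hedges, which may have any number of roots \citep{SP06}. In the setting of Corollary~\ref{cor-cont}, only obstructions with a single root remain. No monotonicity is needed for the treatment or for the pretreatment variables.

\begin{corollary}[Variables with ties]\label{cor-ties}
Suppose that no vertex is rigid. Under Assumptions~\ref{as-com} and~\ref{as-pos}:

\noindent(A). The law of $Y_1$ is identifiable if and only if it is identifiable with $\cC=\emptyset$.

\noindent(B). The law of $(Y_1,Y_0)$ is identifiable if and only if the law of $Y_1$ is identifiable, $D\subseteq\cC$, and no two vertices of $D$ in the same district of $A$ are parent and child or have a common parent in $D\cup\{X\}$.
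\end{corollary}

\subsection{Comparison with previous identification results}

\noindent{\bf Unrestricted mechanisms.}
When $\cC=\emptyset$, (C4) is the hedge condition of \citet{SP06}. Conditions (C1) and (C2) then play the role of the consistency requirement on counterfactual factors in \citet{CLB21}. Our counterexamples perturb a product law along a connected set. This idea comes from the parity constructions of \citet{SP06} and the tangent-space argument of \citet{Evans18}. The added difficulty is to keep the mechanisms monotone in their noise.

\noindent{\bf Linear models.}
\citet{DFS11} characterize the diagrams on which all parameters of a linear Gaussian model are globally identifiable. Their condition is that $K(c)=\{c\}$ for every $c$; see also \citet{SER18}. Corollary~\ref{cor-cont} shows that the same sets govern nonlinear comonotonic models. The removal rule is a nonlinear counterpart of the auxiliary variables of \citet{CPB16}, which subtract an identified linear effect.

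\noindent{\bf Rank preservation and monotonicity.}
Conditional ranks go back to \citet{Ros52}. They serve as control variables in \citet{IN09} and underlie the triangular counterfactual transports of \citet{DB24}. \citet{NAS23} treat unconfounded, instrumental-variable, and back-door diagrams. \citet{NBSR22} use rank preservation in a family of models adapted from missing data. \citet{MPB25} give a sound algorithm for monotonicity of a variable in its parents, which is a different restriction from ours. \citet{KI26} characterize the support restrictions that identify a joint PO distribution. To our knowledge, no earlier result is complete over arbitrary diagrams under comonotonicity or rank preservation.

\noindent{\bf Further assumptions.}
A query that fails our criterion may become identifiable with more information. Examples are the relevance of an instrument \citep{VX17} and the knowledge that a monotone intermediate variable is binary \citep{IR97}. Definition~\ref{def-id} assumes neither.

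\section{Applications to Example Diagrams}

In these examples $X$ is binary and unrestricted.

\noindent{\bf A continuous outcome overcomes a hedge.}
Take $X\to Y$, $W\to B\to Y$, and $X\leftrightarrow W\leftrightarrow Y$. If $Y$ is flexible, (C4) fails for $S=\{W,Y\}$ and $F=\{X,W,Y\}$, so even the law of $Y_1$ is not identifiable. If $Y$ is rigid, then $K(Y)=\{Y\}$ and Corollary~\ref{cor-cont} applies. For discrete $W$,
\[
\Phi_Y(y\mid x,b)=\sum_w\Prob(w\mid x)\,\Prob(Y\le y\mid x,w,b).
\]
With $R=\Phi_Y(Y\mid X,B)$, Lemma~\ref{lem-rank} gives
\[
\E[g(Y_1,Y_0)]=\E\big[g\big(\Phi_Y^{-1}(R\mid 1,B),\,\Phi_Y^{-1}(R\mid 0,B)\big)\big].
\]

\noindent{\bf An assumption on a mediator alone.}
Take $X\to M\to B\to Y$ and $X\leftrightarrow Y\leftrightarrow M$, with $B$ and $Y$ unrestricted. The law of $Y_1$ is identifiable if and only if $M$ is rigid.

\noindent{\bf Ties matter in a randomized experiment.}
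Take $X\to M\to Y$, $X\to M'\to Y$, and $M\leftrightarrow M'$, with $M$, $M'$, and $Y$ comonotonic. Both marginals are identifiable. The law of $(Y_1,Y_0)$ is identifiable if and only if at least one mediator is rigid. Otherwise the copies $M(1)$ and $M'(0)$ violate (C2).

\noindent{\bf Natural direct effects.}
Take all forward edges on $X<L<M<Y$, and add $L\leftrightarrow Y$. Let $M$ and $Y$ be unrestricted. The law of $Y\big(1,L(1),M(0,L(0))\big)$ is identifiable if and only if the treatment-induced confounder $L$ is rigid.

\section{Conclusion}

Under positivity, Theorems~\ref{thm-sound} and~\ref{thm-complete} decide which joint laws of nested POs follow from a causal diagram, observational data, and a chosen set of comonotonic mechanisms. Without hidden confounding, comonotonicity treats all variable types alike. With hidden confounding, continuity becomes an identifying assumption in its own right.

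We do not classify problems with prescribed small state spaces, or individual functions $g$ whose expectation is identified although the joint law is not. Those questions, and efficient estimation of the identified functionals, remain open here.

\appendix
\section{Proofs}\label{app}

\subsection{Auxiliary results and proofs of Lemmas~\ref{lem-rank} and~\ref{lem-rule}}

In this subsection and the next, fix two models that satisfy the assumptions and have the same observational law. We call an object \emph{common} if it can be chosen to be the same in both.

\begin{lemma}\label{lem-seq}
Let $\eta$ be independent of $U_S$. Suppose that random variables $\xi_v$, called records, are produced in topological order as follows. For $v\notin S$, $\xi_v$ is a function of $\eta$ and the earlier records. For $v\in S$, $\xi_v=\phi_v(U_S,a_{<v})$, where each input $a_p$ is a function of the records up to $p$. Then, for $v\in S$, the law of $\xi_v$ given the earlier records is
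\[
k_v\big(\cdot\mid(\xi_u)_{u\in S,\,u<v},\,a_{<v}\big),
\]
where the kernel $k_v$ depends only on the functions $\phi_u$ and the law of $U_S$.
\end{lemma}

\begin{proof}
We show by induction that, given the records before $v$, the variables $U_S$ and $\eta$ are independent and $U_S$ has a law $\nu_v(\cdot\mid(\xi_u)_{u\in S,u<v},a_{<v})$. Here $\nu_v$ depends only on the $\phi_u$ and the law of $U_S$.

Given these records, the inputs $a_{<v}$ are constants. So $\xi_v$ is a function of $U_S$ alone or of $\eta$ alone, and conditioning on it preserves independence. If $v\notin S$, the law of $U_S$ is unchanged. If $v\in S$, then $k_v$ is the image of $\nu_v$ under $\phi_v(\cdot,a_{<v})$. The next kernel $\nu$ is a jointly measurable disintegration of $\nu_v$ along this map.
\end{proof}

This gives the two rules of \citet{TP02} in our setting.
\begin{itemize}
\item[(T1)] If $P_F$ is common and $S$ is a district of $F$, then $P_S$ is common.
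\item[(T2)] If $P_F$ is common and $d\in F$ has no child in $F$, then $P_{F\setminus\{d\}}$ is common.
\end{itemize}
For (T1), apply Lemma~\ref{lem-seq} with $\xi=V$, under $P_F$ and under $P_S$. The first law determines each $k_v$ up to a $\lambda$-null set. The second is the composition of the $k_v$, $v\in S$, and the $\lambda_v$, $v\notin S$, and it does not charge those sets. For (T2), redraw $V_d$ from $\lambda_d$.

\begin{lemma}\label{lem-ac}
Take one term occurring in $\cQ$ for each vertex of a set $E$, and let $e$ be the vector of their values. The law of $e$ is absolutely continuous with respect to $\lambda$. If $S$ is a district of $A$ disjoint from $E$, the law of $(U_S,e)$ is absolutely continuous with respect to $\operatorname{Law}(U_S)\otimes\lambda$.
\end{lemma}

\begin{proof}
By Assumption~\ref{as-pos}(ii), it suffices to treat independent noises. A nonconstant term of $p$ then has, given all earlier noises, an absolutely continuous law by Assumption~\ref{as-pos}(i). A constant is an atom of $\lambda_p$. The first claim follows in topological order. For the second, fix $U_S$ and apply the same argument to $U_{A\setminus S}$, which is independent of $U_S$.
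\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-rank}]
Start from $F=\cV$. Use (T1) to pass to the district of $c$, and (T2) to delete childless vertices other than $c$. Neither operation removes a vertex of $K$. When neither changes $F$, the set $F$ is connected and $c$ is its only childless vertex. Hence $F=K$, so $P_K$ and $\Phi_c$ are common.

For rigid $u$, let $F_u(\cdot\mid z)$ be the CDF of $f_u(z,U_u)$. It is continuous by Assumption~\ref{as-pos}(i). Monotonicity therefore gives
\[
F_u(f_u(z,s)\mid z)=\Prob(U_u\le s)\quad\text{for all } z \text{ and } s.
\]
So whenever $W$ satisfies the equation of $u$, the quantity $F_u(W_u\mid W_{\pa(u)})$ equals one fixed function $\tilde U_u$ of $U_u$. Conversely, under $P_K$, each rigid $u\in K$ satisfies $V_u=F_u^{-1}(\tilde U_u\mid V_{\pa(u)})$ almost surely. This is clear for independent noises and extends by Assumption~\ref{as-pos}(ii).

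Let $K'=K\setminus(K^*\cup\{c\})$. All its vertices are rigid, and $c\notin N(c)$. Under $P_K$, conditioning on the coordinates in $K\cup\pa(K)$ other than $c$ is thus equivalent to conditioning on $V_{N(c)}$, on $\tilde U_{K'}$, and on the variables in $\pa(K)\setminus(K\cup N(c))$. These last variables are independent of $(U_K,V_{N(c)})$.

Since $F_c^{-1}(\cdot\mid z)$ is strictly increasing, $\Phi_c(V)$ is almost surely the conditional CDF of $\tilde U_c$ given $(\tilde U_{K'},V_{N(c)})$, evaluated at $\tilde U_c$. This defines $\Psi_c$. Both sides of this identity are functions of $V$. It therefore holds $\lambda$-almost everywhere by Assumption~\ref{as-pos}(iii), and hence almost surely at $W$. The second identity in \eqref{eq-rank} holds under $P_K$ and transfers in the same way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-rule}]
Generate $V\sim P_F$ and $V'\sim P_{F\setminus\{d\}}$ from the same noises and the same draws outside $F$, with $V'_d$ drawn independently. They agree except at the vertices reachable from $d$ in $F$.

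Let $c\neq d$ be such a vertex. No vertex of $N(c)$ is reachable from $d$ in $F$, since otherwise a flexible vertex of $K(c)\subseteq F\setminus\{d\}$ would be reachable. So $V_{N(c)}=V'_{N(c)}$, and Lemma~\ref{lem-rank} gives
\[
V'_c=\Phi_c^{-1}\big(\Phi_c(V)\mid V'_{<c}\big)\quad\text{almost surely}.
\]
Applied in topological order, this expresses $V'$ as a common function of $(V,V'_d)$, whose law is common.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-sound}}

In Steps 1--4, fix a district $S$ of $A$.

\medskip\noindent{\bf Step 1: $P_S$ is common.}
Let $c\in S$ be rigid. By (C3), the $K(c)$-cone of a copy of $c$ contains a copy of every vertex of $K(c)$. So $K(c)\subseteq A$, and hence $K(c)\subseteq S$.

Start from $F=\cV$, and suppose $F\supsetneq S$. If $F$ is not connected, use (T1) to pass to the district containing $S$. If it is connected, (C4) gives a vertex of $F\setminus S$ with no path in $F$ to a flexible vertex of $S$. Let $d$ be the last such vertex. Every other vertex reachable from $d$ in $F$ lies in $S$, by the choice of $d$, and is rigid. So Lemma~\ref{lem-rule} removes $d$. Repeating these operations ends at $F=S$.

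\medskip\noindent{\bf Step 2: shared and private inputs.}
For flexible $w\in S$, let $S_w$ be the set of vertices with a path in $S$ to $w$, and let $E_w=\pa(S_w)\setminus S$. By (C2), the $S$-cone of a copy of $w$ has exactly one term for each vertex of $S_w\cup E_w$, and these terms are nonconstant on $S_w$. The copy is therefore determined by its terms on $E_w$.

Call $p\in\bigcup_wE_w$ \emph{shared} if only one term of $p$ occurs in all these cones. Otherwise (C2) implies that $p\in E_w$ for exactly one $w$, and we call $p$ \emph{private} to $w$. Call a flexible vertex \emph{single} if it has one copy, and \emph{split} otherwise. We have three facts.
\begin{itemize}
\item A single vertex has no private inputs.
\item A split vertex is comonotonic, by (C1).
\item A split vertex lies in no $S_v$ of another flexible vertex $v$, by (C2). It lies in no $K(c)$ of a rigid $c\in S$, by (C3). In either case the relevant cone would contain one of its copies, which conflicts with another copy.
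\end{itemize}

\medskip\noindent{\bf Step 3: one record per vertex.}
Write an assignment to $\cV\setminus S$ as $(a,z)$, where $a$ consists of the shared inputs. Let $V[a,z]$ extend it by solving the equations of $S$ with the noises $U_S$. Define
\[
\xi_v=\begin{cases}
V_v[a,z], & v\text{ single},\\
\Psi_v\big(U_{K(v)},V_{N(v)}[a,z]\big), & v\text{ rigid},\\
\int\arctan V_v[a,z']\,\lambda(dz'), & v\text{ split}.
\end{cases}
\]
For rigid $v$, every vertex of $N(v)$ lies in $S_w\cup E_w$ for some single $w$. Hence no record depends on $z$, and $\xi_v=\phi_v(U_S,a_{<v})$ for a function $\phi_v$. The third definition uses the classical idea that comonotonic variables are functions of their sum \citep{Den94}. Let $Z$ collect $a$ and the records of the single and rigid vertices of $S$.

\medskip\noindent{\bf Step 4: the records under randomized inputs.}
In this step, $(a,z)$ has law $\lambda$ and is independent of $U_S$. Then $V[a,z]\sim P_S$, and $Z$ is a common function of $V[a,z]$ by Lemma~\ref{lem-rank}.

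For split $w$, every vertex of $S_w\setminus\{w\}$ is single or rigid. Applying \eqref{eq-rank} successively to the rigid ones gives a function $\pi_w$ such that
\begin{equation}\label{eq-par}
V_w[a,z]=f_w\big(\pi_w(Z_{<w},z_{E_w}),U_w\big)\quad\text{almost surely}.
\end{equation}
Here $z_{E_w}$ denotes the private inputs of $w$.

Let $z^1=z,z^2,\dots$ be independent draws from $\lambda$, and let $\mathcal G=\sigma(Z,z^1,\dots,z^n)$. By \eqref{eq-par}, the event $\{V_w[a,z^j]\le y_{wj}\}$ says that $U_w$ lies in a $\mathcal G$-measurable lower half-line. For fixed $w$ these half-lines are nested. Therefore
\begin{equation}\label{eq-min}
\begin{aligned}
&\Prob\big(V_w[a,z^j]\le y_{wj}\text{ for all split }w\text{ and all }j\le n\mid\mathcal G\big)\\
&\qquad=\min_{(j_w)}\Prob\big(V_w[a,z^{j_w}]\le y_{wj_w}\text{ for all split }w\mid\mathcal G\big),
\end{aligned}
\end{equation}
where the minimum is over all choices of one index for each split $w$.

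Fix such a choice. Form $\tilde z$ by taking the private inputs of each $w$ from $z^{j_w}$ and all other coordinates from $z^1$. This is possible because different vertices have disjoint private inputs. Then $V[a,\tilde z]\sim P_S$ and $V_w[a,\tilde z]=V_w[a,z^{j_w}]$. The unused coordinates of $z^1,\dots,z^n$ are independent of $(U_S,a,\tilde z)$. So each probability on the right of \eqref{eq-min} is a common function of $(Z,\tilde z)$.

Thus the joint law of $Z$, the $z^j$, and all the $V_w[a,z^j]$ is common. By the law of large numbers,
\[
\xi_w=\lim_{n\to\infty}\frac1n\sum_{j\le n}\arctan V_w[a,z^j]\quad\text{almost surely}.
\]
We conclude that
\begin{equation}\label{eq-common}
\text{the law of }\big(a,\,z,\,\xi_S,\,(V_w[a,z])_{w\text{ split}}\big)\text{ is common.}
\end{equation}

We also need to recover a split variable from its record. Let $U'_w$ be a conditionally independent copy of $U_w$ given $(Z_{<w},\xi_w)$. Substituting $U_w$ and $U'_w$ in \eqref{eq-par} gives two functions of $z$. They are pointwise ordered, and their arctangents have the same integral $\xi_w$. So they agree $\lambda$-almost everywhere. The law of $V_w[a,z]$ given $(Z_{<w},\xi_w,z_{E_w})$ is therefore a point mass:
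\begin{equation}\label{eq-dec}
V_w[a,z]=q_w(Z_{<w},\xi_w,z_{E_w})\quad\text{almost surely}.
\end{equation}
The function $q_w$ is common by \eqref{eq-common}.

\medskip\noindent{\bf Step 5: assembling the districts.}
In every district, now let $a$ be the values of the shared terms of the query. This defines $\xi_v$ for all $v\in A$. We claim that the value of each copy $t$ of $v$ is almost surely a common function of $(\xi_u)_{u\le v}$. We argue by induction on $v$.
\begin{itemize}
\item If $v$ is single, then $[t]=\xi_v$.
\item If $v$ is split, then $[t]=V_v[a,z]$, where $z_{E_v}$ holds the values of the private terms in the cone of $t$. These and the shared terms contain at most one term per vertex. By the second part of Lemma~\ref{lem-ac}, \eqref{eq-dec} still holds.
\item If $v$ is rigid, let $W$ be the values of the terms in the $K(v)$-cone of $t$. By (C3) and Lemma~\ref{lem-ac}, Lemma~\ref{lem-rank} applies to $W$. This cone contains the only copy of each flexible vertex of $K(v)$, so $W_{N(v)}=V_{N(v)}[a,z]$. Hence $[t]=\Phi_v^{-1}(\xi_v\mid W_{-v})$.
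\end{itemize}
This proves the claim. In particular, the inputs are functions of earlier records. So Lemma~\ref{lem-seq} applies to each district $S$, with $\eta=U_{A\setminus S}$.

That lemma gives the same kernels $k_v$ here as under the randomized inputs of Step 4. By \eqref{eq-common}, the kernels of the two models agree outside a set of arguments that is null under randomized inputs. Those arguments are functions of $(U_S,a)$. By Lemma~\ref{lem-ac}, the set is also null under the present inputs, in both models. By induction the law of $(\xi_v)_{v\in A}$ is common, and by the claim so is the law of the query. \qed

\subsection{Proof of Theorem~\ref{thm-complete}}

We build one family of mechanisms and adapt it to each condition. After an increasing relabelling of values, we may assume that the constants in $\cQ$ are natural numbers.

\medskip\noindent{\bf Mechanisms.}
Each vertex passes to its children a \emph{message}
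\[
\bar V_v=\lfloor V_v\rfloor\bmod n_v .
\]
The message of a term $t$ is defined in the same way from $[t]$ and written $\bar t$. In topological order, choose an injective map $\kappa_v$ from the finite set of parent message vectors to the positive integers, with $8\kappa_v$ larger than every constant. Put $n_v=8\max\kappa_v+16$ and
\[
s_v=8\kappa_v+2+b_v-i_v/2 .
\]
Here $b_v,i_v\in\{0,1\}$ are functions of the parent messages. They are zero unless specified below, and $i_v=0$ for rigid $v$.

For rigid $v$, set $V_v=s_v+U_v$. The noise has a positive density that is constant on each block $[4j,4j+4)$, with mass $1-\delta$ on $[0,4)$.

For flexible $v$, the noise is uniform on $[0,4)$ with probability $1-\delta$, and uniform on $[-1,0)\cup[4,5)$ otherwise. On $[0,4)$, set $V_v=\lfloor s_v+U_v\rfloor$. On $[-1,0)$, let $V_v$ step upwards through all the smaller values in $\{0,\dots,n_v-1\}$, and on $[4,5)$ through all the larger ones. In each of these two outer intervals we choose the steps so that
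\begin{itemize}
\item even and odd values occupy equal total length, and
\item different parent message vectors share no interior breakpoint.
\end{itemize}
This is possible because each outer interval has at least three steps, so the first requirement fixes no interior breakpoint.

All these mechanisms are nondecreasing in the noise and do not depend on $\delta$. The \emph{base model} has independent noises. Given $V$, its noises remain independent, each confined to the cell on which its equation holds. We write $\E_0$ for expectation in the base model.

\medskip\noindent{\bf Test functions.}
Define three functions of period $2$ by their values on $[0,\frac12)$, $[\frac12,1)$, $[1,\frac32)$, and $[\frac32,2)$:
\[
\chi=(1,1,-1,-1),\qquad \theta=(-1,3,-1,-1),\qquad \psi=(0,1,-1,0).
\]
Also let $\mu(u)=(-1)^{\lfloor u/2\rfloor}$, which we use only at rigid vertices.

On the outer intervals of a flexible vertex we redefine the first three functions. We set $\psi=0$ there. We let $\chi=\theta$ be a bounded function whose mean on every step, for every parent message vector, is $(-1)^{V_v+b_v}$. To obtain it, prescribe its primitive at all breakpoints and interpolate linearly. The two requirements on the steps make these prescriptions compatible and give total integral zero.

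All four functions have mean zero, as do their restrictions to $[0,4)$. Within $[0,4)$, the cells of a flexible vertex are cut at the integers if $i_v=0$, and at the half-integers if $i_v=1$. Averaging over cells gives
\begin{align}
\E_0[\chi(U_v)\mid V]&=(-1)^{\bar V_v+b_v} &&\text{if } i_v=0,\label{eq-chi}\\
\E_0[\theta(U_v)\mid V]&=(-1)^{\bar V_v+b_v} &&\text{if } v\text{ is flexible},\label{eq-theta}\\
\E_0[\psi(U_v)\mid V]&=0 &&\text{if } i_v=1.\label{eq-psi}
\end{align}

\medskip\noindent{\bf Perturbations.}
Let $F$ be connected and $H=\prod_{v\in F}h_v(U_v)$, with each $h_v$ bounded and of mean zero. For small $\epsilon>0$, the noise law with density $1+\epsilon H$ relative to the base is compatible with $G$.

To see this, put independent fair signs $\zeta_e$ on the edges of a bidirected spanning tree of $F$. Given the signs, let the noises be independent, and give $U_v$, $v\in F$, the relative density
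\[
1+\epsilon^{1/|F|}\,h_v\prod_{e\ni v}\zeta_e .
\]
Expand the product over $v$ and average over the signs. The term of each nonempty proper subset of $F$ vanishes, because some tree edge leaves that subset.

We call this model the \emph{perturbation by $H$}. Its observational density relative to the base is
\[
1+\epsilon\,\E_0[H\mid V]=1+\epsilon\prod_{v\in F}\E_0[h_v(U_v)\mid V].
\]
We fix one small $\epsilon$, independent of $\delta$. For $0<\delta<1$, every model below satisfies Assumption~\ref{as-pos}. Indeed, each mechanism has a positive density or mass function, and $1+\epsilon H$ is bounded away from zero.

\medskip\noindent{\bf Decoding.}
Define $\Val(x)=\{x\}$ for a constant $x$. For $t=v(t_p:p\in\pa(v))$, define
\[
\Val(t)=\Big\{8\kappa_v(z)+j:\ z\in\prod_p\Val(t_p),\ 0\le j\le7\Big\}.
\]
By induction, distinct terms of one vertex have disjoint sets $\Val$. Let $m_t$ be the indicator that the parent messages lie in $\prod_p\Val(t_p)$.

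When $\delta=0$, we have $\bar t\in\Val(t)$ for every term. In particular, $m_t$ equals $1$ at the arguments of $t$ and $0$ at those of any other copy. Moreover, $\lfloor\bar t/8\rfloor$ determines the messages of the arguments of $t$. So the values of the query determine the messages of all copies.

As $\delta\to0$, the noise laws converge in total variation. It thus suffices to give two models such that
\begin{itemize}
\item[(I)] their observational laws agree for every $\delta$, and
\item[(II)] at $\delta=0$, the messages of the copies have different joint laws.
\end{itemize}
The query laws then differ for all small $\delta>0$.

\medskip\noindent{\bf Failure of (C1).}
Let $v\notin\cC$ have copies $t\ne t'$. The first model is the base. In the second, whenever $m_t=1$, the mechanism of $v$ first transforms its noise by exchanging $[0,1)$ with $[1,2)$ and $[2,3)$ with $[3,4)$. This preserves the law of $V_v$ given its parents, so (I) holds. At $\delta=0$, the messages $\bar t$ and $\bar t'$ have equal parity in the first model and opposite parity in the second. This gives (II).

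\medskip\noindent{\bf Failure of (C2).}
The cone of a set is the union of the cones of its members. So some set $\{t,t'\}$ is not $S$-consistent, where $t$ and $t'$ are copies of flexible vertices $v,w\in S$, and $t=t'$ if $v=w$. Put $i_v=1-m_t$ and $i_w=1-m_{t'}$. Take $h_v=h_w=\psi$, and $h_u=\chi\mathbf 1_{[0,4)}$ for all other $u\in S$. We compare the base with its perturbation by $H=\prod_{u\in S}h_u$.

Suppose that $\E_0[H\mid V]\ne0$ at some value of $V$. Then the cell of every $u\in S$ lies in $[0,4)$, so $\lfloor\bar V_u/8\rfloor=\kappa_u(\bar V_{\pa(u)})$. Also $m_t=m_{t'}=1$, by \eqref{eq-psi}. Hence $\bar V_v\in\Val(t)$ and $\bar V_w\in\Val(t')$.

Now let $r$ be a term of some $u\in S$ with $\bar V_u\in\Val(r)$. Then $r$ is nonconstant, and its arguments satisfy $\bar V_p\in\Val(r_p)$. By descending induction, every term $r$ in the $S$-cone of $\{t,t'\}$ has the message of its vertex in $\Val(r)$. As these sets are disjoint for distinct terms, $\{t,t'\}$ is $S$-consistent. This contradiction shows that $\E_0[H\mid V]=0$, which is (I).

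For (II), choose a copy $t_u$ of every $u\in S$, with $t_v=t$ and $t_w=t'$. At $\delta=0$ we have $(-1)^{\bar t_u}=\chi(U_u)$. The product of these signs has mean $0$ in the base. In the perturbation its mean is $\epsilon\prod_u\E_0[h_u\chi]>0$.

\medskip\noindent{\bf Failure of (C3).}
Let (C3) fail for the copy $t$ of $c$, and write $K=K(c)$. For each $u\in K\setminus\{c\}$, choose a child $\nx(u)\in K$. For $v\in K$, put
\begin{equation}\label{eq-beta}
\beta_v=\sum_{u:\,\nx(u)=v}\bar V_u\pmod 2 .
\end{equation}
Put $t_c=t$. Let $t_u$ be the argument of $t_{\nx(u)}$ at $u$, whenever $t_{\nx(u)}$ is defined and nonconstant. There are three cases.
\begin{itemize}
\item[(a)] Some $t_u$ is a constant.
\item[(b)] No $t_u$ is a constant, and some vertex $p$ has children $v\neq v'$ in $K$ such that $t_v$ and $t_{v'}$ have different arguments $r\neq r'$ at $p$. In this case, add $\mathbf 1\{\bar V_p\in\Val(r)\}$ to both $\beta_v$ and $\beta_{v'}$, modulo $2$.
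\item[(c)] Neither (a) nor (b) holds. Then $\{t\}$ is $K$-consistent, and its cone contains every $t_u$. Since (C3) fails, some flexible $w\in K$ has a copy $t'\ne t_w$. In this case, put $i_w=m_{t'}$.
\end{itemize}
For $u\in K\setminus\{c\}$, put $b_u=\beta_u$ and $h_u=\chi$, except that $h_w=\theta$ in case (c). Let
\[
J=\prod_{u\in K\setminus\{c\}}h_u(U_u),\qquad\sigma=(-1)^{\beta_c}.
\]
The sign $\sigma$ is a function of the parents of $c$. In all cases, $\sum_{v\in K}\beta_v\equiv\sum_{u\in K\setminus\{c\}}\bar V_u$ modulo $2$. So \eqref{eq-chi} and \eqref{eq-theta} give $\E_0[J\mid V]=\sigma$.

The first model is the perturbation by $\chi(U_c)J$. The second has the base noise law and the modified mechanism
\[
V_c=s_c+T_\sigma(U_c).
\]
Here $T_\pm$ is the increasing map from the base law of $U_c$ to the law with relative density $1\pm\epsilon\chi$. It fixes the even integers and does not depend on $\delta$. This mechanism is still comonotonic. Both observational laws have relative density $1+\epsilon\sigma\chi(V_c-s_c)$, so (I) holds.

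For (II), let $\delta=0$, and let $\sigma_t$ be $\sigma$ evaluated at the arguments of $t$. Let $\mathcal E$ be an event determined by the messages of the copies of vertices before $c$. The noises other than $U_c$ have the base law in both models. Therefore
\[
\E\big[(-1)^{\bar t}\sigma_t\mathbf 1_{\mathcal E}\big]=
\begin{cases}
\epsilon\,\E_0[\sigma_tJ\mathbf 1_{\mathcal E}]&\text{in the first model},\\
\epsilon\,\E_0[\mathbf 1_{\mathcal E}]&\text{in the second}.
\end{cases}
\]
These differ for a suitable $\mathcal E$ in each case.
\begin{itemize}
\item[(a)] Up to a fixed sign, $\sigma_t$ is the product of $\chi(U_u)$ over those $u\ne c$ for which $t_u$ is defined and nonconstant. They form a proper subset of $K\setminus\{c\}$. So $\E_0[\sigma_tJ]=0$, and we take $\mathcal E$ to be the sure event.
\item[(b)] Of the two added indicators, the one evaluated at $t_v$ is $1$ and the one evaluated at $t_{v'}$ is $0$. So $\sigma_tJ=-1$, and we again take the sure event.
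\item[(c)] Here $\sigma_t=\prod_{u\in K\setminus\{c\}}\chi(U_u)$. The copy $t_w$ and its arguments reveal whether $U_w\in[0,1)$. The copy $t'$ and its arguments reveal whether $U_w\in[\frac12,\frac32)$. So we may take $\mathcal E=\{U_w\in[\frac12,1)\}$, on which $\sigma_tJ=3$.
\end{itemize}

\medskip\noindent{\bf Failure of (C4).}
Let $F\supsetneq S$ violate (C4), and let $B$ be the set of flexible vertices of $S$. Let $F_0$ be the set of vertices of $F\setminus B$ with a path in $F$ to $B$. Then $F=S\cup F_0$. For $u\in F_0$, let $\nx(u)$ be the next vertex on a shortest such path, and define $\beta_v$ by \eqref{eq-beta}. Put
\[
b_u=\beta_u\quad(u\in F_0),\qquad i_w=\beta_w+o_w\bmod2\quad(w\in B).
\]
Choose the constants $o_w\in\{0,1\}$ in topological order, so that $i_w=0$ at the arguments of some copy of $w$ when all noises equal $3/4$. Define
\[
H=\prod_{w\in B}\psi(U_w)\prod_{c\in S\setminus B}\mu(U_c),\qquad
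H'=(-1)^{\sum_wo_w}\,H\prod_{u\in F_0}\chi(U_u).
\]
These are products of mean-zero factors over the connected sets $S$ and $F$, respectively. We compare the two perturbations.

The vertices of $F_0\cap S$ are rigid, so their noises are functions of $V$. By \eqref{eq-chi} and telescoping,
\[
\E_0[H'\mid V]=\E_0[H\mid V]\prod_{w\in B}(-1)^{\beta_w+o_w}
=\E_0[H\mid V]\prod_{w\in B}(-1)^{i_w}.
\]
By \eqref{eq-psi}, $\E_0[H\mid V]$ vanishes unless every $i_w$ is zero. So the two conditional expectations agree, which is (I).

Since $S$ is a district of $A$, the set $F$ contains a vertex outside $A$. Hence $U_A$ has the base law under the perturbation by $H'$.

Let $\delta=0$, and let $\mathcal E$ be the event that every copy has the message it has when all noises equal $3/4$. Then $\mathcal E=\bigcap_{v\in A}\{U_v\in I_v\}$, where $I_v$ is the intersection, over the copies of $v$, of the cells containing $3/4$. For rigid $c$, we have $I_c=[0,1)$, on which $\mu=1$. For $w\in B$, the choice of $o_w$ makes $I_w$ equal to $[0,1)$ or $[\frac12,1)$, and $\psi$ has positive integral on both. So $\E_0[H\mathbf 1_{\mathcal E}]>0$, which gives (II).

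\medskip\noindent{\bf Binary variables.}
At a vertex $v\notin A\cup\cC$, the constructions use only \eqref{eq-chi}, always with $i_v=0$. We may therefore take $n_v=2$ and $V_v=\lfloor b_v+U_v\rfloor\bmod2$, with $U_v$ uniform on $[0,4)$. \qed

\subsection{Proofs of Proposition~\ref{prop-time} and the corollaries}

\begin{proof}[Proof of Proposition~\ref{prop-time}]
A cone is computed by a search through the terms occurring in $\cQ$. In (C2), it suffices to check sets of at most two copies. This handles (C1)--(C3).

For (C4), fix $S$ and start from $F=\cV$. Repeatedly delete the vertices outside the district containing $S$, and the vertices outside $S$ with no path in $F$ to a flexible vertex of $S$. Any set violating (C4) survives these deletions. The final set is itself a violation unless it equals $S$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-cont}]
Consider either query. Each flexible vertex of $A$ is a nondescendant of $X$. Its only copy is its factual term, the one without constants. So (C1) and (C2) hold. All ancestors of such a vertex lie in $A$. A set violating (C4) would thus be a connected subset of $A$ larger than a district, so (C4) holds.

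Let $c\in A$ be rigid. If $X\in K(c)$, then $c\in D$, and the $K(c)$-cone of any copy of $c$ contains a constant of $X$. So (C3) fails. If $X\notin K(c)$, all terms in the set tested by (C3) arise from one intervention on $X$, and the set is consistent. Theorems~\ref{thm-sound} and~\ref{thm-complete} give the equivalence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-ties}]
Condition (C3) is vacuous. For the query $Y_1$, (C1) and (C2) always hold, and (C4) does not involve $\cC$. This proves (A).

For $(Y_1,Y_0)$, (C4) is unchanged, and (C1) says that $D\subseteq\cC$. Suppose two vertices of $D$ in a district $S$ are parent and child or have a common parent in $D\cup\{X\}$. Then the copy of one under $X=1$ and the copy of the other under $X=0$ violate (C2).

Otherwise, take a set as in (C2). The nonfactual terms in its cone are the chosen copies of vertices in $D$ and their arguments at $(D\cup\{X\})\setminus S$. These belong to distinct vertices. All other terms in the cone are factual terms of nondescendants of $X$. So (C2) holds, which proves (B).
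\end{proof}

\end{document}
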